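# An upper bound theorem for the layers of the SC-graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many linear classifiers on $L$ objects in $\mathbb R^d$ can have few errors. First, we prove the Eckhoff–Linhart–Welzl conjecture on vertices of low level for arrangements of affine halfspaces in every dimension. Second, we find the exact maximum number of linear classifiers with at most $m$ errors when $(d+1)m\leqslant L-d$. Third, we show that among samples in general position, a sample on the moment curve maximizes the sum over all classifiers of any convex function of the number of errors. The spherical form of the conjecture remains open for larger $m$; for vertices we obtain it within a factor of 2.

&nbsp;

Combinatorial bounds on the probability of overfitting are sums over a set $A$ of classifiers:

$$Q_\varepsilon(\mu,\mathbb X)\leqslant B_\varepsilon=\sum_{a\in A}b(a). \tag{1}$$

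## 1 Size of the lower layers

The $m$-th layer of the splitting and connectivity graph (SC-graph) consists of the classifiers with $m$ errors. The paper on sources-based bounds from which this work starts estimates (1) by random walks, because the lower layers dominate the sum and may be too big to enumerate. Here we ask how big they can be.

**Faces and levels.** Let $x_1,\dots,x_L\in\mathbb R^d$ have labels $y_i=\pm1$, where $L>d\geqslant2$. Write $M_i(w)=y_i\langle w,x_i\rangle$ for the margins. The sample is in *general position* if any $d$ objects are linearly independent.

A *face* is a sign vector $\tau=(\operatorname{sign}M_i(w))_{i=1}^L$ with $w\ne0$. Its *level* $m(\tau)$ is its number of minus signs, and $c(\tau)$ is its number of zeros. In general position, faces with $c=0$ are the classifiers, faces with $c=1$ are the edges of the SC-graph, and faces with $c=d-1$ are the *vertices* of the cell arrangement on the sphere.

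Let $\Delta^c_m$ count the faces with $c$ zeros and level $m$, and put $\Delta^c_{\leqslant m}=\sum_{q\leqslant m}\Delta^c_q$. In general position the total $|A|$ depends only on $L$ and $d$ (Cover, 1965), but the layers depend on the sample.

**The cyclic sample.** Take $y_ix_i=(1,i,\dots,i^{d-1})$, and mark the quantities of this sample by a star. Its classifiers are the sign sequences with at most $d$ runs. Thus $\Delta^{*0}_0=\Delta^{*0}_L=1$, and for $0<m<L$

$$\Delta^{*0}_m=\sum_{s=2}^{d}\left[\binom{m-1}{\lceil s/2\rceil-1}\binom{L-m-1}{\lfloor s/2\rfloor-1}+\binom{m-1}{\lfloor s/2\rfloor-1}\binom{L-m-1}{\lceil s/2\rceil-1}\right].$$

Put $r=d-1$. The $r$ zeros of a vertex cut the other objects into $r+1$ possibly empty blocks with alternating signs. Hence

$$\Delta^{*r}_m=D_{\lfloor r/2\rfloor}(m)+D_{\lceil r/2\rceil-1}(m),\qquad D_j(m)=\binom{L-r-m+j}{j}\binom{m+r-1-j}{r-1-j}. \tag{2}$$

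**Earlier work.** Eckhoff (1993), Linhart (1994) and Welzl (2001) conjectured that the cyclic sample has the largest lower levels:

$$\Delta^c_{\leqslant m}\leqslant\Delta^{*c}_{\leqslant m}\qquad\text{for } m<(L-d)/2. \tag{3}$$

The conjecture is stated for vertices ($c=r$) and for cells ($c=0$). For vertices and $m=0$ it is the upper bound theorem for polytopes (McMullen, 1970). Its *affine form* asserts the same bound on vertices for $L$ halfspaces in $\mathbb R^r$.

Clarkson and Shor (1989) found the order of magnitude in fixed dimension. Linhart (1994) proved the affine form for $r\leqslant4$. Exact results are also known for point sets in the plane (Peck, 1985; Alon and Győri, 1986), for point sets in three-space (Welzl, 2001), and for $L=d+3$ (Streltsova and Wagner, 2025). The best general result that we know of is due to Wagner (2006). It loses a factor of 2 in the affine form and a factor of 4 on the sphere.

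**The affine form.** Let $M_1,\dots,M_L$ now be arbitrary affine functions on $\mathbb R^r$, $r\geqslant1$. A vertex $w$ is a common zero of $r$ of them with independent gradients; fix such a set of indices $Y_w$. The level of $w$ is the number of $i$ with $M_i(w)<0$.

Take a generic linear function $\omega$ and expand

$$\omega-\omega(w)=\sum_{i\in Y_w}\kappa_iM_i .$$

Generic means that $\omega$ separates the vertices and that no coefficient $\kappa_i$ is zero. Put $J_w=\{i\in Y_w\mid\kappa_i>0\}$.

**Lemma 1** *For $0\leqslant j\leqslant r-1$ and $0\leqslant m\leqslant L-r$, the number of vertices of level at most $m$ with $|J_w|\leqslant j$ does not exceed $\sum_{q\leqslant m}D_j(q)$.*

Counting vertices by level and by $|J_w|$ goes back to Mulmuley (1993), and the case $j=0$ is the bound on local minima of Clarkson (1993). Wagner (2006) reduced the affine form to this count and bounded the count up to a factor of 2, extending the linear algebra method of Alon and Kalai (1985). We keep his reduction and use a different space of polynomials, which loses nothing.

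**Theorem 2** *For any $L$ halfspaces in $\mathbb R^r$ and any $0\leqslant m\leqslant L-r$, the number of vertices of level at most $m$ does not exceed*

$$\sum_{q=0}^{m}\Big(D_{\lfloor r/2\rfloor}(q)+D_{\lceil r/2\rceil-1}(q)\Big).$$

*Thus the affine form of the conjecture holds in every dimension.*

We return to linear classifiers. Let $\Omega_m$ be the set of unit vectors with at most $m$ negative margins.

**Theorem 3** *Let the sample be in general position.*

*(a) For every $m$, $\Delta^{d-1}_{\leqslant m}\leqslant2\Delta^{*\,d-1}_{\leqslant m}$.*

*(b) If $\Omega_m$ lies in an open hemisphere, then $\Delta^c_{\leqslant m}\leqslant\Delta^{*c}_{\leqslant m}$ for $c=0$ and $c=d-1$. The assumption holds whenever $(d+1)m\leqslant L-d$.*

So for $(d+1)m\leqslant L-d$ the largest possible size of layers $0,\dots,m$ is exactly $\Delta^{*0}_{\leqslant m}$.

## 2 Sums over all layers

We do not prove (3) on the sphere in its whole range. We prove that it holds after one more summation over $m$, with no restriction on the level and no loss in the constant.

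Define the face polynomial

$$\mathcal F(\alpha,\beta,\zeta)=\sum_\tau\alpha^{L-m(\tau)-c(\tau)}\beta^{m(\tau)}\zeta^{c(\tau)}.$$

The following identity is due to Streltsova and Wagner (2025). The numbers $h_{jk}$ are partial sums of their $g$-matrix.

**Lemma 4** *For a sample in general position there are integers $h_{jk}$, $0\leqslant j\leqslant d-1$, $0\leqslant k\leqslant L-d$, such that $h_{jk}=h_{d-1-j,\,k}=-h_{j,\,L-d-k}$ and*

$$\mathcal F^*-\mathcal F=(\alpha-\beta)\sum_{j,k}h_{jk}\,(\zeta+\beta)^j(\zeta+\alpha)^{d-1-j}\beta^k\alpha^{L-d-k}. \tag{4}$$

Set $h_{jk}=0$ for all other $k$. Our contribution is the following positivity statement.

**Theorem 5** *Let the sample be in general position.*

*(a) For all $j$ and $k$, $\sum_{l\leqslant k}h_{jl}\geqslant0$.*

*(b) If $\Omega_m$ lies in an open hemisphere, then $h_{jk}\geqslant0$ for $j+k\leqslant m$.*

As in the proof of the upper bound theorem by Stanley (1975), these numbers turn out to be dimensions of vector spaces. Here the spaces are cohomology groups built from a monomial ideal generated by the error vectors. Related ideals of arrangements were studied by Novik, Postnikov and Sturmfels (2002).

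**Theorem 6** *For every sample in general position, every $0\leqslant c\leqslant d-1$ and every convex function $\varphi$ on $[0,L]$,*

$$\sum_m\varphi(m)\,\Delta^c_m\leqslant\sum_m\varphi(m)\,\Delta^{*c}_m. \tag{5}$$

*For $c=0$ and strictly convex $\varphi$, equality holds if and only if every set of at most $(d-1)/2$ objects is the error set of some classifier.*

The choice $\varphi(q)=\max(m+1-q,0)$ gives the summed form of (3):

$$\sum_{q\leqslant m}\Delta^c_{\leqslant q}\leqslant\sum_{q\leqslant m}\Delta^{*c}_{\leqslant q}.$$

## 3 Consequences for overfitting bounds and random walks

**Bounds without enumeration.** Suppose the terms of (1) satisfy $b(a)\leqslant\varphi(m(a))$ for a nonnegative convex $\varphi$. Then

$$B_\varepsilon\leqslant\sum_m\varphi(m)\Delta^{*0}_m .$$

General position is not needed here if $A$ consists of classifiers with no zero margin, since a small perturbation of the sample preserves all of them.

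For example, $\varphi(m)=\binom{L-m}{\ell}\big/\binom L\ell$, interpolated linearly, is convex. It is the probability that a classifier with $m$ errors makes none on a random training subsample of size $\ell$. Therefore the cyclic sample maximizes the expected number of classifiers with zero training error.

**Random walks.** The same inequality limits the time that a stationary walk spends below the middle layers.

**Corollary 7** *Fix $d\geqslant2$ and $\varepsilon>0$, and take any samples in general position with $L\to\infty$. Draw $a$ uniformly from $A$, or with probability proportional to its degree in the SC-graph. Then*

$$\limsup_{L\to\infty}\mathsf P\big[m(a)\leqslant(\tfrac12-\varepsilon)L\big]\leqslant e^{-2d\varepsilon^2}.$$

In particular, for fixed $n$, a sample of $n$ states of a stationary simple random walk meets these layers with probability at most $ne^{-2d\varepsilon^2}+o(1)$. This is so even for linearly separable data.

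## 4 Appendix

### 4.1 Proof of the affine bound.

**Proof of Lemma 1.** Let $F=\mathbb R^{j+1}$ and $G=\mathbb R^{r-j}$. Choose generic linear forms $u_1,\dots,u_L,v_1,\dots,v_L$ on $F\oplus G$, subject to the condition that the $u_i$ depend only on the $F$-coordinates. Then any $r+1$ of these forms are independent, provided that at most $j+1$ of them are among the $u_i$.

With each vertex $w$ counted in the lemma associate the polynomial

$$P_w=\prod_{i\notin Y_w:\ M_i(w)\geqslant0}u_i\prod_{i:\ M_i(w)<0}v_i .$$

Also choose a nonzero point $e_w$ at which the $r$ forms $u_i$ $(i\in J_w)$ and $v_i$ $(i\in Y_w\setminus J_w)$ vanish. Since $|J_w|\leqslant j$, no other form vanishes at $e_w$. Hence $P_w(e_w)\ne0$.

Suppose $\omega(w')>\omega(w)$. Then $\kappa_iM_i(w')>0$ for some $i\in Y_w$, and in particular $i\notin Y_{w'}$. If $i\in J_w$, then $u_i$ divides $P_{w'}$. Otherwise $v_i$ divides $P_{w'}$. In both cases $P_{w'}(e_w)=0$. The matrix $(P_{w'}(e_w))$ is therefore triangular with nonzero diagonal, and the polynomials $P_w$ are linearly independent.

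Every $P_w$ is homogeneous of degree $L-r$ and has degree at most $m$ in the $G$-coordinates. The space of such polynomials has dimension $\sum_{q\leqslant m}D_j(q)$. ■

**Proof of Theorem 2.** Apply Lemma 1 with $j=\lfloor r/2\rfloor$. The remaining vertices satisfy $|Y_w\setminus J_w|\leqslant\lceil r/2\rceil-1$, so they are counted by Lemma 1 for the function $-\omega$. ■

### 4.2 Proof of the identity for faces.

**Proof of Lemma 4.** We include the argument for completeness. Move the vectors $y_ix_i$ to the cyclic sample along a generic path. The set of faces changes only when the determinant of a single $d$-tuple $T$ changes sign. At that moment the hyperplanes of $T$ meet the sphere in two common points $\pm w$. All other intersections are transversal, so only faces near $\pm w$ are affected.

Near $w$ the signs outside $T$ are constant; let $k$ of them be negative. In an affine chart the margins in $T$ satisfy one relation $\sum_{i\in T}\kappa_iM_i=\delta$, where all $\kappa_i\neq0$ and $\delta$ passes through zero. For $\delta>0$ the missing sign patterns on $T$ are those with all $\kappa_i\tau_i\leqslant0$. For $\delta<0$ they are those with all $\kappa_i\tau_i\geqslant0$. Near $-w$ all signs are reversed.

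Put $\bar\alpha=\zeta+\alpha$ and $\bar\beta=\zeta+\beta$. It follows that, for some $s\leqslant d/2$, the polynomial $\mathcal F$ changes by

$$\pm\big(\beta^k\alpha^{L-d-k}-\beta^{L-d-k}\alpha^k\big)\big(\bar\beta^s\bar\alpha^{d-s}-\bar\beta^{d-s}\bar\alpha^s\big).$$

The second factor equals $(\alpha-\beta)\sum_{j=s}^{d-1-s}\bar\beta^j\bar\alpha^{d-1-j}$. Summing along the path gives (4) with both symmetries. ■

### 4.3 The ideal of error vectors.

From now on the sample is in general position. Let $R=\mathbb C[u_1,\dots,u_L,v_1,\dots,v_L]$, bigraded by the degrees in $u$ and in $v$. For $\tau\in\{+,0,-\}^L$ put

$$[\tau]=\prod_{\tau_i\ne-}u_i\prod_{\tau_i\ne+}v_i .$$

This monomial has total degree $L+c(\tau)$. Define

$$I=\big([a]: a\in A\big),\qquad I_0=\prod_{i=1}^L(u_i,v_i),\qquad W=I_0/I.$$

**Lemma 8** *The ideal $I_0$ has a free resolution whose $s$-th term has one generator of degree $[\tau]$ for each sign vector with $c(\tau)=s$. The ideal $I$ has a free resolution whose $s$-th term, for $s<d$, has one such generator for each face with $c(\tau)=s$, and whose last term, $s=d$, has a single generator of bidegree $(L,L)$.*

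**Proof.** For $I_0$, take the tensor product of the resolutions $R\to R^2$ of the ideals $(u_i,v_i)$, which involve disjoint sets of variables.

For $I$, consider the zonotope $\sum_i[-y_ix_i,y_ix_i]$. Its proper faces correspond to our faces $\tau$ and have dimension $c(\tau)$. Label them by $[\tau]$, and label the zonotope itself by $\prod_iu_iv_i$. Each label is the least common multiple of the labels at the corners of that face.

By Bayer and Sturmfels (1998), the labeled cellular chain complex is a resolution if, for each monomial, the cells whose labels divide it form an empty or acyclic complex. Divisibility is either impossible or prescribes strict signs on some set of objects. If this set is empty, we get the whole zonotope. Otherwise we get the complex dual to the arrangement faces inside a proper open convex cone. It is homotopy equivalent to the intersection of this cone with the sphere, which is empty or contractible. ■

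For a finitely generated bigraded module $E$, put $K(E)=\sum(-1)^s\alpha^p\beta^q$. The sum runs over the generators of a finite free resolution, where $s$ is the position of the generator and $(p,q)$ is its bidegree. Lemma 8 gives

$$K(I)=\mathcal F(\alpha,\beta,-\alpha\beta)+(-1)^d(\alpha\beta)^L.$$

Substituting $\zeta=-\alpha\beta$ in (4), we obtain

$$K(W)-K(W^*)=\sum_{i,k}h_{ik}(1-\alpha)^i(1-\beta)^{d-1-i}\big(\alpha^{L-i-k}\beta^{i+k}-\alpha^{L-i-k-1}\beta^{i+k+1}\big). \tag{6}$$

### 4.4 The numbers $h_{jk}$ as Euler characteristics.

Fix $0\leqslant j\leqslant(d-1)/2$. Let $F=\mathbb C^{j+1}$, $G=\mathbb C^{d-j}$, and

$$Z=\mathbb P(F\oplus G)\times\mathbb A^1=\mathbb P^d\times\mathbb A^1,$$

with coordinates $(f,g,z)$. Substitute

$$u_i\mapsto\xi_i(f),\qquad v_i\mapsto\eta_i(g)+z\lambda_i(f), \tag{7}$$

where $\xi_i,\lambda_i\in F^*$ and $\eta_i\in G^*$ are generic. We use two properties.

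- **(G1)** Any $j+1$ of the $\xi_i$ are independent, and so are any $d-j$ of the $\eta_i$.
- **(G2)** For each $z\ne0$, any $d+1$ of the forms (7) are independent, provided that at most $j+1$ of them are among the $u_i$. It suffices to arrange this for $z=1$, since $g$ can be rescaled.

Give the coordinates of $f$ weight 0, and give $z$ and the coordinates of $g$ weight 1. For a bigraded module $E$, substitute (7) into a finite free resolution and twist by $\mathcal O(L-1)$. The result is a complex $\widetilde E$ of vector bundles on $Z$, with the $s$-th term in cohomological degree $-s$. A generator of bidegree $(p,q)$ gives a summand $\mathcal O(L-1-p-q)$ with weights shifted by $q$. Short exact sequences of modules give long exact sequences of hypercohomology groups $\mathbb H^n$.

Put $U=\{f\ne0\}\subset Z$ and $U_0=U\cap\{z=0\}$. Let $\Phi^n_e(E)$ be the weight $e$ part of $\mathbb H^n(U_0,\widetilde E|_{U_0})$.

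The projection $U_0\to\mathbb P(F)=\mathbb P^j$ is affine. In weight $e$ it sends the summand of bidegree $(p,q)$ to

$$\mathcal O_{\mathbb P^j}(L-1-e-p)\otimes\operatorname{Sym}^{e-q}G^*. \tag{8}$$

Hence $\chi_e(E)=\sum_n(-1)^n\dim\Phi_e^n(E)$ is a linear function of $K(E)$. Also, $\Phi_e(E)=0$ if $E$ vanishes in all $v$-degrees up to $e$.

**Lemma 9** *Let $\mathfrak p$ be generated by $i$ of the variables $u$ and $d-1-i$ of the variables $v$. Let $E$ be $R/\mathfrak p$ with its generator placed in bidegree $(L-q,q)$. If $i=j$ and $q\leqslant e$, then $\Phi_e(E)$ is one-dimensional and lies in degree 0. Otherwise $\Phi_e(E)=0$.*

**Proof.** Put $s=e-q$; we may assume $s\geqslant0$. Resolve $E$ by the Koszul complex. By (8), $\Phi_e(E)$ is a tensor product of two factors. The first is the hypercohomology of the Koszul complex of $i$ forms $\xi$ on $\mathbb P^j$, twisted by $\mathcal O(-1-s)$. The second is the degree $s$ part of the Koszul homology of $d-1-i$ forms $\eta$ on $\operatorname{Sym}G^*$.

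- If $i>j$, the forms $\xi$ have no common zero, so the first factor vanishes.
- If $i=j$, they define one point, and the forms $\eta$ leave a polynomial ring in one variable. Both factors are one-dimensional and lie in degree 0.
- If $i<j$, the first factor is $H^*(\mathbb P^{j-i},\mathcal O(-1-s))$, which vanishes for $s\leqslant j-i-1$. The forms $\eta$ span $G^*$, so their Koszul homology is an exterior algebra on $j-i-1$ generators of degree one. Thus the second factor vanishes for $s>j-i-1$. ■

**Lemma 10** *On $U$, the complex $\widetilde W$ is exact outside $\Lambda=\{g=0,\ z=0\}\cong\mathbb P^j$. If every set of at most $j$ objects is the error set of a classifier, then $\widetilde W$ is exact on all of $U$.*

**Proof.** Suppose $\widetilde W$ is not exact at a point of $U$. Take the product of all variables that are nonzero at this point. It cannot annihilate $W$, for then it would act on $\widetilde W$ near the point both invertibly and null-homotopically. So it divides a monomial of $I_0\setminus I$.

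Let $C^-$ consist of the indices $i$ for which $u_i$ is absent from this monomial, and $C^+$ of those for which $v_i$ is absent. The absent variables vanish at our point. The two sets are disjoint because the monomial lies in $I_0$. No classifier is wrong on all of $C^-$ and correct on all of $C^+$, because the monomial is not in $I$.

General position gives $|C^-|+|C^+|\geqslant d+1$, while (G1) gives $|C^-|\leqslant j$. Now (G2) forces $z=0$. Since $|C^+|>d-j$, (G1) then forces $g=0$. Under the additional assumption, the classifier with error set $C^-$ gives a contradiction. ■

The additional assumption holds for the cyclic sample, since a sequence with at most $j$ minus signs has at most $2j+1\leqslant d$ runs. Therefore $\chi_e(W^*)=0$. The right side of (6) is a combination of the polynomials $K(E)$ of the modules in Lemma 9, so

$$\chi_e(W)=\sum_kh_{jk}\big([j+k\leqslant e]-[j+k+1\leqslant e]\big)=h_{j,\,e-j}, \tag{9}$$

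where the brackets around inequalities denote indicators.

### 4.5 Proof of positivity.

Since $h_{jk}=h_{d-1-j,k}$, it suffices to prove both parts of Theorem 5 for $j\leqslant(d-1)/2$.

**Proof of Theorem 5(a).** Passing from $U_0$ to $U$ adds one variable of weight 1. By (9), the Euler characteristic of $\mathbb H^*(U,\widetilde W)$ in weight $j+k$ equals $\sum_{l\leqslant k}h_{jl}$. It is therefore enough to show that

$$\mathbb H^n(U,\widetilde W)=0\qquad\text{for } n\ne0. \tag{10}$$

We need four facts.

1. *$\mathbb H^n(U,\widetilde W)$ is a torsion $\mathbb C[z]$-module, and restriction from $Z$ to $U$ is a split surjection onto it.*

   By Lemma 10, the cohomology sheaves on $U$ are coherent and supported on the projective variety $\Lambda$. So the group is finite-dimensional over $\mathbb C$, hence torsion. The open sets $U$ and $Z\setminus\Lambda$ cover $Z$, and $\widetilde W$ is exact on their intersection. The Mayer–Vietoris sequence gives the splitting.

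2. *$\mathbb H^n(Z,\widetilde I)$ is zero for $n\ne0$ and is a free $\mathbb C[z]$-module for $n=0$.*

   By Lemma 8, the term in degree $-s$, for $s<d$, is a sum of copies of $\mathcal O(-1-s)$. These bundles have no cohomology on $\mathbb P^d$. The term in degree $-d$ is $\mathcal O(-L-1)$, which contributes only $H^d(\mathbb P^d,\mathcal O(-L-1))\otimes\mathbb C[z]$.

3. *$\mathbb H^n(Z,\widetilde I_0)=0$ for $n>0$.*

   The bundle $\mathcal O(-1-s)$ in degree $-s$ has cohomology only if $s\geqslant d$. It then contributes in total degree $d-s\leqslant0$.

4. *The hypercohomology of $\widetilde I_0$ on $U$, and also on $U_0$, vanishes in negative degrees.*

   Work near one point and use the tensor product resolution. A factor for which $u_i$ or $v_i$ is nonzero at the point is locally equivalent to a line bundle in degree 0. By (G1), at most $j$ factors remain. Since $j\leqslant d-j$, their forms $u_i,v_i$ are independent on $F\oplus G$ for each fixed $z$. They are thus part of a system of local coordinates, so substituting them is flat and preserves exactness. Hence the complex has a single cohomology sheaf, in degree 0.

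Consider the exact sequence

$$\mathbb H^n(Z,\widetilde I_0)\longrightarrow\mathbb H^n(Z,\widetilde W)\longrightarrow\mathbb H^{n+1}(Z,\widetilde I).$$

For $n>0$ both outer groups vanish by facts 2 and 3, and fact 1 gives (10).

Let $n<0$ and $\theta\in\mathbb H^n(U,\widetilde W)$. By fact 1, $\theta$ extends to a torsion class on $Z$. By fact 2, this class maps to zero in the right-hand group, so it comes from $\mathbb H^n(Z,\widetilde I_0)$. Restricting back to $U$, we see that $\theta$ comes from $\mathbb H^n(U,\widetilde I_0)$, which is zero by fact 4. This proves (10). ■

**Proof of Theorem 5(b).** Put $e=j+k\leqslant m$. By (9), it suffices to show that $\Phi_e^n(W)=0$ for $n\ne0$. For $n>0$ this follows from (10) and the long exact sequence for multiplication by $z$.

Identify the hemisphere with $\mathbb R^{d-1}$ by central projection. The closed cells of the classifiers with at most $e$ errors become bounded polytopes. Choose a generic linear function $\omega$. Each such cell has a lowest vertex. Different cells have different lowest vertices, since exactly one orthant at a vertex has its minimum at the apex. Number these classifiers $a_1,\dots,a_N$ by increasing height of the lowest vertex.

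Let $Y_t$ be the set of $d-1$ hyperplanes through the lowest vertex of $a_t$. For each $i\in Y_t$, take the one of $u_i,v_i$ that does not divide $[a_t]$. Let $\mathfrak p_t$ be the ideal generated by these variables, and put $I^{(t)}=([a_1],\dots,[a_t])$.

An earlier cell contains points below the orthant of $a_t$, so its sign differs from that of $a_t$ at some $i\in Y_t$. Hence $I^{(t-1)}\subset\mathfrak p_t$, and we have a surjection

$$I^{(t)}/I^{(t-1)}\longrightarrow[a_t]\cdot(R/\mathfrak p_t)\subset R/\mathfrak p_t. \tag{11}$$

Conversely, for $i\in Y_t$ the neighbour of $a_t$ across the $i$-th hyperplane reaches below the lowest vertex of $a_t$. Multiply $[a_t]$ by the corresponding generator of $\mathfrak p_t$; the result is divisible by the monomial of this neighbour. So it either lies in $I^{(t-1)}$ or has $v$-degree greater than $e$. Thus the surjection (11) is bijective in $v$-degrees up to $e$, and it induces an isomorphism on $\Phi_e$. For the same reason $\Phi_e(I^{(N)})=\Phi_e(I)$.

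By Lemma 9 and induction, every $\Phi_e(I^{(t)})$ lies in degree 0. These spaces filter $\Phi_e(I)$ with quotients of dimension 0 or 1.

A quotient has dimension 1 exactly when $\mathfrak p_t$ contains $j$ of the variables $u$. In that case $\mathfrak p_t$ determines nonzero vectors $f$ and $g$, each up to a scalar. The map from the quotient to $\Phi_e(R/\mathfrak p_t)\cong\mathbb C$ is multiplication by the value of $[a_t]$ at $(f,g,0)$. This value is nonzero by (G1).

It follows that each nonzero element of $\Phi^0_e(I)$ has nonzero image in some $\Phi^0_e(R/\mathfrak p_t)$. This map factors through $\Phi^0_e(I_0)$, so $\Phi^0_e(I)\to\Phi^0_e(I_0)$ is injective. Fact 4 and the long exact sequence now give $\Phi^n_e(W)=0$ for $n<0$. ■

### 4.6 Proof of the bounds for layers.

**Proof of Theorem 3.** A generic great sphere contains no vertex. Applying Theorem 2 in each of its two open hemispheres and using (2) gives (a). Under the assumption of (b), one hemisphere suffices, which settles $c=d-1$.

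For $c=0$, put $(\alpha,\beta,\zeta)=(1,t,0)$ in (4), divide by $1-t$ and take the coefficient of $t^m$. By Theorem 5(b),

$$\Delta^{*0}_{\leqslant m}-\Delta^0_{\leqslant m}=\sum_{j+k=m}h_{jk}\geqslant0.$$

Finally, let $(d+1)m\leqslant L-d$, and suppose that the compact set $\Omega_m$ lies in no open hemisphere. By Carathéodory's theorem, some positive combination of at most $d+1$ of its points is zero. At least $L-(d+1)m\geqslant d$ objects have nonnegative margins at all these points, so all those margins vanish. This contradicts general position. ■

**Proof of Theorem 6.** Put $H_{jk}=\sum_{l\leqslant k}h_{jl}$. These numbers are nonnegative by Theorem 5(a). They vanish for $k\geqslant L-d$ by the antisymmetry in Lemma 4. Setting $\alpha=1$ and $\beta=t$ in (4) gives

$$\sum_{c,m}\big(\Delta^{*c}_m-\Delta^c_m\big)\zeta^ct^m=(1-t)^2\sum_{j,k}H_{jk}(\zeta+t)^j(\zeta+1)^{d-1-j}t^k.$$

Let $\rho_{cm}\geqslant0$ be the coefficients of the last sum. The right side of (5) minus its left side equals

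$$\sum_m\rho_{cm}\big(\varphi(m)-2\varphi(m+1)+\varphi(m+2)\big)\geqslant0.$$

For $c=0$ and strictly convex $\varphi$, equality forces all $\rho_{0m}$ to vanish. Then $\Delta^0_m=\Delta^{*0}_m=\binom Lm$ for $m\leqslant(d-1)/2$, which is the stated condition. Conversely, this condition gives $h_{jk}=0$ for all $j,k$ by Lemma 10 and (9). ■

**Proof of Corollary 7.** A classifier drawn in proportion to its degree is a random endpoint of a uniform edge. Its level differs from the level of that edge by at most one. So it suffices to treat a uniform face with $c=0$ or $c=1$.

The number of such faces is the same for all samples in general position, as (5) with $\varphi=\pm1$ shows. Hence Theorem 6 bounds $\mathsf E\exp\big(\theta(\tfrac12-m/L)\big)$ by its value for the cyclic sample.

For the cyclic sample, all but a fraction $O(1/L)$ of these faces have $d-1$ sign changes. Their rescaled positions converge to the order statistics of $d-1$ independent uniform points. So $m/L$ converges in law to the sum of alternate spacings, with a fair choice of the first sign.

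Put $b=\lfloor d/2\rfloor$. For even $d$ the limit $B$ has the law $\mathrm{Beta}(b,b)$. For odd $d$ it is the equal mixture of $\mathrm{Beta}(b,b+1)$ and $\mathrm{Beta}(b+1,b)$, which is again $\mathrm{Beta}(b,b)$. Its odd central moments vanish, and

$$\mathsf E\big(B-\tfrac12\big)^{2s}=4^{-s}\prod_{i=0}^{s-1}\frac{2i+1}{2b+2i+1}\leqslant\frac{(2s-1)!!}{(4d)^s}.$$

Therefore $\mathsf E\,e^{\theta(1/2-B)}\leqslant e^{\theta^2/(8d)}$. Markov's inequality with $\theta=4d\varepsilon$ completes the proof. ■
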